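# When Noise in Games Cannot Be Reduced: Optimality of the Full Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction aims to reproduce a full-batch method at a fraction of its cost. We determine when this is possible for finite-sum games with Lipschitz gradients, assuming only that batch extragradient converges linearly with a smooth Lyapunov function. With $n$ samples and condition number $\kappa$, the optimal number of gradient evaluations at fixed accuracy is $\Theta(\min\{n+\kappa^2,\,n\kappa\})$. This holds over all randomized algorithms, and already for zero-sum games. Stochastic variance reduced extragradient (SVRE) attains the first term and batch extragradient the second. Thus, for $\kappa\ge n$, no algorithm improves on the full batch by more than a constant factor. Under the same assumption, minimization costs only $\Theta(\min\{n+\kappa^2,\,n+n^{2/3}\kappa\})$.

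## 1 Introduction

Large batches markedly improve generative adversarial networks (GANs; Brock et al., 2019). Chavdarova et al. (2019) proposed that gradient noise is more harmful in games than in minimization. They exhibited a game on which batch extragradient converges, while its stochastic version diverges even with half of the dataset in each batch. They then introduced SVRE and proved its linear convergence on strongly monotone games.

Their example defeats one algorithm, and their guarantee does not cover GANs, which are not monotone. Later work has not settled the comparison with minimization. Variance reduction saves a factor $\sqrt n$ over the batch method for strongly monotone games (Alacaoglu and Malitsky, 2022), and it saves the same factor in nonconvex minimization (Li et al., 2021; Peng et al., 2026).

We therefore study the question without monotonicity. *If the batch method solves a game, can some stochastic method solve it more cheaply?* In general the answer is no, whereas for minimization it is yes.

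Our contributions are as follows.

(i) We prove a lower bound for all randomized algorithms on zero-sum games. It matches the cost of the full batch when $\kappa\ge n$ (§2.2).

(ii) Up to logarithms, we extend this bound to general-sum games on which the batch method converges from every initialization, with a Lyapunov function within 1% of the squared distance to the equilibrium (§2.2).

(iii) We prove that SVRE converges without monotonicity, at a rate that is optimal when $\kappa\le n$ (§3.1).

(iv) We determine the complexity of minimization under the same assumption. It is smaller by a factor of up to $n^{1/3}$ (§3.2).

| Problem | Complexity | Gain over the batch if $\kappa\ge n$ |
|---|---|---|
| Strongly monotone games (known) | $O(n+\kappa\min\{\kappa,n^{1/2}\})$ | $n^{1/2}$ |
| **Stable minimization** | $\Theta(n+\kappa\min\{\kappa,n^{2/3}\})$ | $n^{1/3}$ |
| **Stable games, even zero-sum** | $\Theta(n+\kappa\min\{\kappa,n\})$ | constant |

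*Table 1: Gradient evaluations for fixed $\epsilon\le\epsilon_0$ and fixed $M\ge M_0$ (see §2). Batch extragradient costs $O(n\kappa)$.*

## 2 Stable Games and Noise in Stable Games

### 2.1 Games on which the batch method converges

Two players control $\theta$ and $\varphi$, and minimize $\frac1n\sum_i\mathcal L^G_i$ and $\frac1n\sum_i\mathcal L_i^D$ respectively. Write
$$\omega=(\theta,\varphi),\qquad F_i=(\nabla_\theta\mathcal L_i^G,\nabla_\varphi\mathcal L_i^D),\qquad F=\tfrac1n\textstyle\sum_iF_i .$$
The game is *zero-sum* if $\mathcal L_i^G=-\mathcal L_i^D=\mathcal L_i$. It is a *minimization problem* if $\mathcal L_i^G=\mathcal L_i^D=f_i$. One step of batch extragradient is
$$\tilde\omega=\omega-\eta F(\omega),\qquad \omega^+=\omega-\eta F(\tilde\omega).\tag{EG}$$

**Definition 1.** A game is *$(L,\mu,M)$-stable from $\omega_0$* if every $F_i$ is $L$-Lipschitz and the following holds. There are a zero $\omega^*$ of $F$ and a function $V$ with $M$-Lipschitz gradient such that $V(\omega^*)=0$, $V(\omega)\ge\|\omega-\omega^*\|^2$, and
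$$V(\omega^+)\le(1-\eta\mu)V(\omega)\qquad\text{for all }\eta\in(0,1/L]\tag{1}$$
whenever $V(\omega)\le100\,V(\omega_0)$. It is *globally stable* if (1) holds at every $\omega$. We set $\kappa=L/\mu$ and assume $\kappa\ge4$.

Strongly monotone games are globally stable, with $V=\|\omega-\omega^*\|^2$ and the usual condition number up to a constant. The definition also covers the local stability studied for GANs (Nagarajan and Kolter, 2017). Indeed, if $F$ is $C^1$ and the eigenvalues of its Jacobian at $\omega^*$ have positive real parts, the Lyapunov equation gives a quadratic $V$ that works near $\omega^*$.

Smoothness gives $V\le\frac M2\|\omega-\omega^*\|^2$. Letting $\eta\to0$ gives, wherever (1) holds,
$$\langle\nabla V,F\rangle\ge\mu V.\tag{2}$$

A *query* $(i,\omega)$ returns $F_i(\omega)$ and the two losses of sample $i$. An algorithm knows $n,L,\mu,M,\omega_0$, but not $V$. It may choose its queries and its output $\hat\omega$ by any adaptive randomized rule. The *complexity* of a class is the smallest query budget that ensures
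$$\|\hat\omega-\omega^*\|\le\epsilon\|\omega_0-\omega^*\|$$
with probability at least $2/3$, on every instance and in every dimension. By (1), batch extragradient needs $O(n\kappa\log(M/\epsilon))$ queries.

Below, $c,C,M_0,\epsilon_0$ are positive absolute constants, and $c,C$ may change between occurrences.

### 2.2 Stochasticity Cannot Beat the Full Batch

**Theorem 1 (The full batch may be necessary).** *For $M\ge M_0$ and $\epsilon\le\epsilon_0$, the complexity of stable zero-sum games is at least*
$$c\,\big(n+\kappa\min\{\kappa,n\}\big).$$
*This holds even if $\omega^*$ is the only local Nash equilibrium.*

*Proof sketch.* Complete proofs are in §B. The equilibrium consists of $K\asymp\kappa$ hidden blocks. Each block is split into $b=\min\{n,K\}$ orthogonal shares, held by different samples. The competition between the players sustains a rotation, which drags an auxiliary variable through $K$ well-separated sites. At site $j$, the batch gradient pulls block $j$ toward its correct value. One tour takes $O(K)$ steps and contracts the error by a constant factor.

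A query is located at one site and uses one sample, so it reveals only one of the $bK$ shares. Because the sites are far apart, this is compatible with a Lipschitz constant independent of $n$ and $K$. Any algorithm must collect half of the shares.

The center of the rotation is an unstable stationary point, so this game is not globally stable. The next result shows that global stability does not remove the obstacle.

**Theorem 2 (Global stability does not help).** *Let $\kappa'=\kappa/\log(2n)\ge C$, $M\ge M_0$ and $\epsilon\le1/4$. The complexity of globally stable two-player games is at least*
$$c\,\kappa'\min\{\kappa',n\}\log(1/\epsilon).$$
*This holds even if $F_i(\omega^*)=0$ for every $i$ and $V\le1.01\,\|\omega-\omega^*\|^2$ everywhere.*

In these games $F$ has a unique zero, and no batch trajectory ever exceeds its initial distance to $\omega^*$ by more than 0.5%.

## 3 Reducing Noise in Stable Games with Variance Reduction

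### 3.1 SVRE without Monotonicity

Given a snapshot $\omega^{\mathcal S}$, the SVRG estimate of $F(\omega)$ is
$$d(\omega)=F_i(\omega)-F_i(\omega^{\mathcal S})+F(\omega^{\mathcal S}),$$
with $i$ uniform. Each player may draw its own index. SVRG takes the step $\omega-\eta d(\omega)$. SVRE performs (EG) with a fresh estimate in each half-step. In both methods the snapshot starts at $\omega_0$ and, after each step, moves to the current iterate with probability $1/n$. A step therefore costs $O(1)$ queries in expectation.

**Theorem 3.** *Consider a game that is $(L,\mu,M)$-stable from $\omega_0$.*

*(a) SVRE with $\eta=\min\{\frac{\mu}{56ML^2},\frac1{n\mu}\}$ has complexity $O\big((n+M\kappa^2)\log(M/\epsilon)\big)$.*

*(b) If $F$ is a gradient, SVRG with $\eta=\frac1L\min\{\frac1{2M},\frac1{4(Mn^2)^{1/3}}\}$ has complexity $O\big((n+(M+M^{1/3}n^{2/3})\kappa)\log(M/\epsilon)\big)$.*

For fixed $M$ and $\epsilon$, Theorems 1 and 3(a) show that SVRE is optimal when $\kappa\le n$. Batch extragradient is optimal when $\kappa\ge n$.

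### 3.2 Minimization Is Easier

Part (b) uses the fact that a gradient method pays for its movement by decreasing the objective. On average its iterates move slowly, so a snapshot stays useful for many steps. A game can rotate at full speed throughout training, and its snapshots then become stale after a constant number of batch steps. The resulting advantage of minimization is exactly the one in Theorem 3.

**Theorem 4.** *For $M\ge M_0$ and $\epsilon\le1/4$, the complexity of globally stable minimization problems is at least $c\,(n+\kappa\min\{\kappa,n^{2/3}\})$.*

## 4 Related work

For strongly monotone finite sums, Palaniappan and Bach (2016) obtained the rates $n+\kappa^2$ and, up to logarithms, $n+\sqrt n\kappa$. Alacaoglu and Malitsky (2022) reached the latter with an extragradient method. Han et al. (2024) proved a matching lower bound for span methods under average smoothness, and Zhou (2026) treats the residual in the monotone case. Under the Polyak–Łojasiewicz condition, where the objective itself is the Lyapunov function, Peng et al. (2026) proved that $n+\sqrt n\kappa$ is optimal at fixed accuracy among all randomized algorithms.

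All these bounds leave a gain of $\sqrt n$ over the batch method. Optimality of the batch was known for *deterministic* algorithms in convex minimization (Woodworth and Srebro, 2016). We know of no earlier lower bound of order $n\kappa$ for randomized algorithms on games.

Smooth Lyapunov functions are a classical hypothesis for stochastic approximation with non-gradient fields (Polyak and Tsypkin, 1973). Dieuleveut et al. (2023) survey this setting and give variance reduced upper bounds. Some hypothesis is needed, since general fixed-point problems require exponentially many queries (Hirsch et al., 1989).

Several of our tools are borrowed. Theorem 3(a) adapts the potential argument of Hofmann et al. (2015), also used by Chavdarova et al. (2019). Theorem 3(b) adapts the nonconvex SVRG analyses of Reddi et al. (2016) and Allen-Zhu and Hazan (2016). Hiding random vectors behind flat thresholds follows Woodworth and Srebro (2016) and Carmon et al. (2020). Spreading a hidden direction over all samples is close to the construction of Peng et al. (2026), who also use geometrically scaled stages. The new ingredient is a stable dynamic that exposes a fresh hidden direction every few batch steps.

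## 5 Discussion

Under one common stability assumption, games need polynomially more gradient evaluations than minimization, and ill-conditioned games need as many as the full batch. This establishes the discrepancy suggested by Chavdarova et al. (2019) for all algorithms.

These are worst-case results in high dimension. They do not show that a particular GAN is hard, and we have not optimized the constants. We leave open the sharp dependence on $M$, the logarithms in Theorem 2, and the complexity of games that are both zero-sum and globally stable.

## A Definitions and Lemmas

Fix a smooth nonincreasing $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $\Lambda(t)=\int_0^t\beta(r)r\,dr$, so that $\nabla\Lambda(\|e\|)=\beta(\|e\|)e$. Let $\zeta(x)=\sqrt{1+\|x\|^2}-1$. We write $\Pi_r$ for the projection onto the centered ball of radius $r$, and $E_1,\dots,E_K$ for the standard basis of $\mathbb R^K$. A tilde or a superscript $+$ denotes evaluation at $\tilde\omega$ or $\omega^+$.

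### A.1 Hidden equilibria

Let $b\le n$. Draw independent *shares* $\xi_{kj}$, for $k\le b$ and $j\le K$, uniformly from the standard basis of $\mathbb R^d$. Embed $\xi_{kj}$ in the $k$-th slot of $(\mathbb R^d)^b$. The *secret* is
$$u=(u_1,\dots,u_K),\qquad u_j=b^{-1/2}\textstyle\sum_k\xi_{kj}.$$
Assign $\lfloor n/b\rfloor$ samples to each $k$. If sample $i$ is assigned to $k$, let $u_{ij}=\frac{n}{b\lfloor n/b\rfloor}\sqrt b\,\xi_{kj}$. For unassigned samples let $u_{ij}=0$. Then
$$\|u_j\|=1,\qquad \tfrac1n\textstyle\sum_iu_{ij}=u_j,\qquad\|u_{ij}\|\le2\sqrt b .$$
Each hard game has a variable $v=(v_1,\dots,v_K)$ with equilibrium value $u$. We write $e=v-u$.

A *simulator* discloses shares and answers queries. Its choice of shares and its answers depend only on the queries and the shares disclosed so far. A point is *blind* if $\|e_j\|^2\ge m_j/(2b)$ for every $j$, where $m_j$ counts the shares of block $j$ that are undisclosed when the point is submitted.

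**Lemma 1.** *Suppose a simulator answers all blind queries correctly. Fix a budget $T$ and take $d$ large enough. With probability at least $0.9$, an algorithm's real and simulated runs coincide and its output is blind. The same holds with several independent secrets.*

*Proof.* In the simulated run, conditionally on the algorithm's seed and the history, each undisclosed share is uniform. Let $v_{kj}$ be slot $k$ of $v_j$. At most one basis vector is at distance less than $1/\sqrt2$ from $\sqrt b\,v_{kj}$. So $\|v_{kj}-\xi_{kj}/\sqrt b\|^2\ge1/(2b)$, except with probability $1/d$. Take a union bound over the shares and the $T+1$ submitted points. When all these points are blind, the two runs coincide by induction. ∎

Multiplying all losses by a constant rescales $L$ and $\mu$ together. Stability is preserved when $\mu$ decreases or $M$ increases. It therefore suffices to build instances with condition number at most $\kappa$.

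**The $\Omega(n)$ term.** Take $K=1$, $b=n$, $\omega_0=0$ and the losses $\frac12\|v-u_{i1}\|^2\mp\frac12\varphi^2$, viewed as a zero-sum game or a minimization problem respectively. Then $F(\omega)=\omega-\omega^*$, and the game is globally $(2,\frac12,2)$-stable. Each query discloses one share. After at most $n/2$ queries, a blind output has $\|e\|\ge\frac12$. This proves the $\Omega(n)$ term in Theorems 1 and 4, and proves both theorems when $\kappa\le C$.

### A.2 Two auxiliary functions

**Lemma 2.** *Let $U(p,e)=(\|p\|^2-\|e\|^2)_+^2/\|p\|^2$, with $U(0,e)=0$, and put $x=\|e\|^2/\|p\|^2$. Then*
$$\|p\|^2-2\|e\|^2\le U\le\|p\|^2,\qquad\nabla_pU=2(1-x^2)_+\,p,\qquad\nabla_eU=-4(1-x)_+\,e,$$
*and $\nabla U$ is $C$-Lipschitz. Moreover, $U/\|p\|^2$ is nondecreasing in $\|p\|$, and lowering $\|e\|^2$ by $\Delta$ raises $U$ by at most $2\Delta$.*

*Proof.* Write $U=\|p\|^2(1-x)_+^2$ and differentiate. The gradient is continuous and vanishes for $\|e\|\ge\|p\|$. Elsewhere its derivative is bounded, because $\|\nabla x\|\le C/\|p\|$. ∎

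Put $s=\|e\|/\sqrt K$. Let $k(v)$ count how many of $s,\|e_1\|,\dots,\|e_K\|$ lie in $[\frac1{32},\frac18]$. Call $v$ *settled* if $k(v)=0$. The next map points to a block that is still incorrect.

**Lemma 3.** *There is a map $z(v)\in\mathbb R^K$ with $\|z\|\le1$ and first two derivatives bounded by $C$, such that:*

*(a) $z=0$ if $s\le\frac1{16}$.*

*(b) $z$ is locally constant at settled points. If $v$ is settled and $s>\frac18$, then $z=E_j$ for some $j$ with $\|e_j\|>\frac18$.*

*(c) The derivative of $z$ in direction $e$ has norm at most $Ck(v)$.*

*(d) Given that $s\ge\frac12$, evaluating $z$ and its derivative does not require $u_j$ for blocks known to satisfy $\|e_j\|\ge\frac12$.*

*Proof.* Let $\tau_j=\beta(4\|e_j\|)(1-\beta(8\|e_j\|))$ and $\tau=\sum_j\tau_j$. Let $j(v)$ be the first index with $\|e_j\|>\frac1{16}$, which exists if $s>\frac1{16}$. Define
$$z(v)=(1-\beta(4s))\,\beta(\tau)\,E_{j(v)},$$
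and $z=0$ if there is no such index.

The index can change only where some $\|e_j\|=\frac1{16}$. There $\tau\ge1$, so $z$ vanishes nearby. Hence $z$ is smooth. Each $\tau_j$ is nonnegative with bounded Hessian, so $\|\nabla\tau_j\|^2\le C\tau_j$ and $\|\nabla\tau\|^2\le C\tau$. The Hessian of $\tau$ is block diagonal and bounded. Since $\beta(\tau)=0$ for $\tau\ge\frac12$, the derivative bounds follow. Properties (a)–(d) follow from the formula, as $\tau_j$ and its gradient vanish unless $\|e_j\|\in[\frac1{32},\frac18]$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Let $K\ge2$ and $b=\min\{n,K\}$. In this proof we divide $u$ and all $u_{ij}$ by $\sqrt K$, and rescale the definition of blindness accordingly. Thus $\|u\|=1$ and $\|u_{ij}\|\le2$. We choose three absolute constants in order: a large $\rho$, a small $\gamma$, and a small bound $\eta_0$ on the step size. The constants in $O(1/\rho)$ are independent of $\rho$.

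**The game.** The generator controls $(a,x,v)$, with $a\in\mathbb R$ and $x\in\mathbb R^{2K}$. The discriminator controls $q\in\mathbb R$. Write $y=(a,q)$, $X=(y,x)$ and $r=\|y\|/\rho$.

On the circle $\mathbb R/K\mathbb Z$, with distance $|\cdot|$, define the curve
$$\Gamma(t)=\big(\beta(|t-k/2|)\big)_{k=1}^{2K}.$$
At most two of its coordinates are nonzero, and one equals $1$. The points $\Gamma(t),\Gamma(t+1),\dots,\Gamma(t+K-1)$ have disjoint supports, so they are at least $\sqrt2$ apart. Hence, for $y\ne0$, at most one $t$ satisfies
$$2\pi t\equiv\arg y\pmod{2\pi},\qquad\delta:=\|x-\Gamma(t)\|<0.7 .$$
This defines $t(X)$ and $\delta(X)$ on an open set, where $t$ is locally a smooth function of $y$ alone.

Let $\chi=\chi_0(r)\beta(\delta)$, where the smooth cutoff $\chi_0$ equals $1$ on $[\frac14,7]$ and is supported in $[\frac18,8]$. Products with $\chi$ extend smoothly by zero. With $h=1-\beta(4\|e\|)$, set
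$$\begin{aligned}
Q&=\tfrac12\|x\|^2+\tfrac1{2\rho}(a^2-q^2+6aq),\\
G_i&=\tfrac12\delta^2-\tfrac12\|x\|^2+\beta\big(\tfrac{\|v\|}{100}\big)\textstyle\sum_j\beta(|t-j|)\big(\tfrac12\|v_j\|^2-\langle u_{ij},v_j\rangle\big),\\
P_i&=2\rho\cos(a/\rho)-2\rho\cos(q/\rho)+\chi G_i,\\
\mathcal L_i&=\Lambda(\|e\|)+\gamma\,(Q+hP_i).
\end{aligned}$$
At most one term of the sum over $j$ is nonzero. So $P_i$ and its first two derivatives are bounded independently of $n,K,d$, and $F_i$ is $C$-Lipschitz. The equilibrium $\omega^*$ is $v=u$, $X=0$. The initial point is $v=0$, $y=(\rho,0)$, $x=\Gamma(0)$.

**The rotation.** Where $h=1$, we have $F_y=\gamma(R(y/\rho)+O(1/\rho))$, and the error term vanishes for $r<\frac18$. Here
$$R(a,q)=(a+3q-2\sin a,\ q-3a-2\sin q).$$
At a point $(a,q)$ of norm $r>0$, the radial and tangential components of $-R$ are
$$-r+\tfrac2r(a\sin a+q\sin q)\qquad\text{and}\qquad3r+\tfrac2r(a\sin q-q\sin a).\tag{3}$$
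The first is at least $2r/3$ for $r\le1$, and at most $-1$ for $r\ge4$. The second lies in $[r,5r]$.

**Uniqueness.** For $\|e\|\le\frac1{16}$, the loss is $\frac12\|e\|^2+\gamma Q$. Its only stationary point is the strict local Nash equilibrium $\omega^*$. For $\frac1{16}\le\|e\|\le\frac14$, we have $F_v=e+O(\gamma)\ne0$. For $\|e\|\ge\frac14$, (3) shows that $F_y=0$ forces $y=0$. There $\partial_a^2\mathcal L=-\gamma/\rho<0$, so the point is not a local Nash equilibrium.

**The Lyapunov function.** Let $\chi_1$ be a smooth cutoff that is supported in $[\frac12,6]$, equals $1$ on $[\frac34,5]$, and is monotone on either side. Put $B=1-\chi_1(r)\beta(4\delta)$, extended by $1$.

Choose $\psi:\mathbb R/K\mathbb Z\to[0,1]$ whose derivative is a fixed smooth probability density on $[-\frac18,\frac18]$, minus $1/K$. With $\alpha=100\rho$ and $A=2\alpha^2+1$, let
$$V=A\|e\|^2+U(X,\alpha e)+h\Big[200AB+\chi\,\beta\big(\tfrac{\|v\|}{100}\big)\sum_j\psi(t-j)\|e_j\|^2\Big].$$
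This function does not depend on $\gamma$. By Lemma 2 and the cutoffs, $\nabla V$ is $C$-Lipschitz and $V\ge\|\omega-\omega^*\|^2$. Also $V(\omega^*)=0$ and $V(\omega_0)\le A+1$.

We verify (1) with $\mu=c/K$ on the bounded set $\{V\le200A\}$. On this set $\|v\|\le16$, and each step has length $O(\eta)$.

*Case $\|e\|\le\frac1{20}$.* The field is linear, and strongly monotone separately in $e$ and $X$. Both norms shrink by a factor $1-c\eta$. Here $V$ is homogeneous of degree two and nondecreasing in both norms, which gives (1).

*Case $\frac1{20}\le\|e\|\le\frac15$.* We have $F_v=e+O(\gamma)$ and $F_X=O(\gamma)$. The last term of $V$ is nondecreasing when $e$ is scaled up, so $\langle\nabla_vV,e\rangle\ge2\|e\|^2\ge\frac1{200}$. For small $\gamma$ and $\eta_0$, this gives $V^+\le V-\eta/400$. Since $V\le200A$, (1) follows.

*Case $\|e\|\ge\frac15$.* Here $h=1$, which forces $B<1$. Hence $r\in(\frac12,6)$ and $\delta<\frac18$. Throughout the step, $U=0$, $h=\chi=1$, and
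$$F_x=\gamma(x-\Gamma(t)),\qquad F_{v_j}=\lambda_je_j,\qquad\lambda_j=\beta(\|e\|)+\gamma\beta(|t-j|).$$
For large $\rho$ and small $\eta_0$, (3) gives
$$t^+-t\in\Big[\frac{\eta\gamma}{10\rho},\frac{\eta\gamma}\rho\Big],\qquad x^+-\Gamma(t^+)=(1-\eta\gamma)(x-\Gamma(t))+\eta\gamma\,O(1/\rho).$$
Thus $\delta$ decreases if $\delta\ge\frac1{20}$, and otherwise stays below $\frac1{16}$. By (3), $r$ increases if $r\le1$, decreases if $r\ge4$, and otherwise stays in $[\frac34,5]$. Therefore $B^+\le B$.

Next, $e_j^+=(1-\eta\tilde\lambda_j(1-\eta\lambda_j))e_j$, so no block grows.

- If $|t-j|\ge\frac15$, the weight $\psi(t-j)$ decreases by at least $\eta\gamma/(10\rho K)$.
- If $|t-j|<\frac15$, then $\tilde\lambda_j\ge\gamma$, so $\|e_j^+\|^2\le(1-\eta\gamma/2)\|e_j\|^2$. The weight grows by at most $\eta\gamma\,O(1/\rho)$.

In both cases $(A+\psi(t-j))\|e_j\|^2$ decreases by at least $\eta\gamma\|e_j\|^2/(10\rho K)$. Summing over $j$ gives $V^+\le V-c\eta/K$, and (1) follows.

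**Query count.** Consider a budget $T\le bK/2$. On a query $(i,\omega)$, the simulator discloses the share in $u_{ij}$ for the unique $j$ with $|t-j|<\frac12$, if there is one. It answers with the value and signed gradient of $\Lambda(\frac12)+\gamma(Q+P_i)$.

At least half of the shares remain undisclosed, so blind points satisfy $\|e\|\ge\frac12$. At those points the answer is correct. By Lemma 1, $\|\hat\omega-\omega^*\|\ge\frac12$ with probability at least $0.9$, whereas $\|\omega_0-\omega^*\|<2\rho$.

The game has $L,M\le C$ and $\mu\ge c/K$. Taking $K=\lfloor c\kappa\rfloor$ and $\epsilon_0=1/(4\rho)$ proves the theorem. ∎

### B.2 Proof of Theorem 2

We replace the rotation by the pointer $z(v)$, amplified through a chain of relay variables. Let $b\le\min\{n,10^{-10}K\}$ and $\eta\le\frac1{100}$.

**One stage.** Put $\sigma_l=2^{l+2}$ for odd $l$ and $\sigma_l=2^{l-2}$ for even $l$. Let $m$ be the least positive odd integer with $\sigma_m\ge\sqrt b$. Then $\sigma_m\le8\sqrt b$ and $m\le C\log(2n)$.

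The variables are $v$ and $p=(p_1,\dots,p_m)$, where $p_l=\sigma_lw_l\in\mathbb R^K$. With $h=1-\beta(8s)$, define the targets
$$N_1=z(v),\qquad N_l=\Pi_1w_{l-1}\ \ (l\text{ even}),\qquad N_l=h\,\Pi_1w_{l-1}\ \ (l\ge3\text{ odd}).$$
For an input $\nu\in[0,1]$, let $g_j=\nu\beta(\|w_m-E_j\|)$ and $\lambda_j=\beta(\|e_j\|)+\beta(s)$. The field of sample $i$ is
$$F_{i,v_j}=g_j(\Pi_2v_j-u_{ij})+(v_j-\Pi_2v_j)+\lambda_je_j,\qquad F_{i,p_l}=p_l-\sigma_lN_l .$$
At most one gate $g_j$ is nonzero. The field is $C$-Lipschitz, because $\|u_{ij}\|\le2\sigma_m$, $\sigma_l\le32\sigma_{l-1}$, $\|\nabla h\|\le C/\sqrt K$ and $\sum_l\sigma_l^2\le CK$. It vanishes at $v=u$, $p=0$.

**The game.** Take $S$ stages with independent secrets. Multiply the variables and the field of stage $k$ by $2^{-k}$. Use the inputs $\nu^1=1$ and $\nu^k=\beta(s^{k-1})$, where superscripts index stages. Since $b\le K$, the total field remains $C$-Lipschitz. Set $\omega_0=0$.

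In each stage, one player controls $v$ and the even relays, and the other controls the odd relays. These roles alternate between stages. The fields of $v$ and $p_l$ are the gradients, in those variables, of
$$\sum_j\Big[g_j\big(H(v_j)-\langle u_{ij},v_j\rangle\big)+\tfrac12\|v_j-\Pi_2v_j\|^2+\Lambda(\|e_j\|)\Big]+K\Lambda(s)\quad\text{and}\quad\tfrac12\|p_l-\sigma_lN_l\|^2,$$
where $H(v)=\frac12\|v\|^2-\frac12\|v-\Pi_2v\|^2$. Every other variable in either expression belongs to the opponent. So each player's loss can be taken to be the sum of the expressions for its own variables, with weight $4^{-k}$ in stage $k$.

**The Lyapunov function of a stage.** Let $\alpha=\frac1{20}$ and $y_l=w_l-z(v)$. For a small absolute constant $\gamma$, set
$$V=\|e\|^2+U(p,\alpha e)+\gamma W,\qquad W=\zeta(y/\sqrt m).$$
Its gradient is $C$-Lipschitz by Lemmas 2 and 3. Lemma 3(a) gives $W\le\|p\|^2+256\|e\|^2$. Hence
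$$0.995\,(\|e\|^2+\|p\|^2)\le V\le(1+256\gamma)(\|e\|^2+\|p\|^2).\tag{4}$$
In Steps 1–3, the inputs $\nu$ and $\tilde\nu$ are arbitrary.

*Step 1: the blocks.* Write $e_j=e_j'+e_j''$, with $e_j'=\Pi_2v_j-u_j$ and $e_j''=v_j-\Pi_2v_j$. If $e_j''\ne0$, the angle between these two vectors is at most $\pi/6$. Since $F_{v_j}=(g_j+\lambda_j)e_j'+(1+\lambda_j)e_j''$, we have $\|F_{v_j}\|\le3\|e_j\|$ and
$$\langle e_j,F_{v_j}\rangle\ge\max\Big\{\tfrac12\|e_j\|\|F_{v_j}\|,\ (g_j+\lambda_j)\|e_j\|^2,\ \|e_j''\|^2\Big\}.\tag{5}$$
In particular, $\|\tilde e_j-e_j\|\le0.03\|e_j\|$ and $\|e_j^+-e_j\|\le0.04\|e_j\|$.

Put $D=\langle\tilde e,\tilde F_v\rangle$. By (5), $\|\tilde F_v\|^2\le6D$ and $|\langle F_v,\tilde F_v\rangle|\le7D$. Therefore
$$\|e^+\|^2=\|e\|^2-2\eta D-2\eta^2\langle F_v,\tilde F_v\rangle+\eta^2\|\tilde F_v\|^2\le\|e\|^2-\eta D .$$

*Step 2: the size of the relays.* Let $J=(\sigma_lN_l)_l$. Its even part has norm at most $\|p\|/8$. Its odd part has norm at most $16\sqrt b$, and vanishes if $s\le\frac1{32}$. By the bound on $b$, $\|J\|\le(\|p\|+\alpha\|e\|)/8$ everywhere.

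We have $p^+=(1-\eta+\eta^2)p-\eta^2J+\eta\tilde J$, and $\|e\|,\|\tilde e\|\le1.1\|e^+\|$. It follows that
$$\|p^+\|\le(1-\tfrac34\eta)\|p\|+\tfrac14\eta\alpha\|e^+\|.$$
So either $\|p^+\|\le\alpha\|e^+\|$, and then $U^+=0$, or $\|p^+\|\le(1-\eta/2)\|p\|$. In both cases Lemma 2 gives
$$U^+\le(1-\eta/2)U+2\alpha^2(\|e\|^2-\|e^+\|^2).$$
Together with Step 1,
$$V^+\le V-\eta(0.9D+U/2)+\gamma(W^+-W).\tag{6}$$

*Step 3: tracking the pointer.* Let $Y=\|y\|/\sqrt m$. All targets have norm at most $1$, so the formula for $p^+$ gives
$$Y^+\le(1-\eta/2)Y+2\eta+\|z^+-z\|,\qquad\|z^+-z\|\le C\eta\sqrt D .\tag{7}$$
If $D\ge10^{-4}$, this yields $W^+-W\le C\eta D$.

Suppose instead that $D<10^{-4}$. By (5) at $\tilde\omega$, none of $s,\|e_1\|,\dots,\|e_K\|$ lies in $[\frac1{50},\frac15]$. The segments from $v$ to $\tilde v$ and to $v^+$ therefore consist of settled points, and $h$ and $z$ are constant on them. Either $h=0$ and $z=0$, or $h=1$ and $z=E_j$ with $\|e_j\|>\frac15$.

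Thus $w$ makes an extragradient step for the fixed $2$-Lipschitz field $r=w-N$. In both cases $\|N_l-z\|\le\|y_{l-1}\|$, with $y_0=0$. Summing the identity $2\langle y_l,r_l\rangle=\|y_l\|^2+\|r_l\|^2-\|N_l-z\|^2$ over $l$ gives
$$2\langle y,r\rangle\ge\|r\|^2+\|y_m\|^2 .$$
Apply this at $\tilde\omega$ and use $\|r\|\le2\|\tilde r\|$ to get
$$\|y^+\|^2\le\|y\|^2-2\eta\langle\tilde y,\tilde r\rangle+5\eta^2\|\tilde r\|^2\le\|y\|^2-\eta\|\tilde y_m\|^2 .\tag{8}$$
In particular, $W^+\le W$. For small $\gamma$ and every value of $D$, (6) now implies
$$V^+\le V-\eta(D+U)/2.\tag{9}$$

*Step 4: the rate of a stage.* If $\|p\|\ge\|e\|$, then $U\ge cV$. Suppose $\|p\|<\|e\|$. If $s\le\frac15$, then $D\ge\|\tilde e\|^2\ge cV$. If $s\ge8$, then $D\ge(\|\tilde e\|-3\sqrt K)^2\ge cV$. In these three cases, (9) gives $V^+\le(1-c\eta)V$.

In the remaining case, $s>\frac15$ and $V\le130K$. Call the stage *stalled* if it is in this case and $\tilde\nu<1$. If $\tilde\nu=1$, we claim that $V^+\le V-c\eta/m$.

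This follows from (9) when $D\ge10^{-4}$. Otherwise $z=E_j$ with $\|e_j\|>\frac15$, and (5) forces $\tilde g_j<1$. Hence $\|\tilde y_m\|>\frac14$. If $Y\le8$, then (8) lowers $W$ by at least $c\eta/m$. If $Y>8$, then (7) with $z^+=z$ lowers $W$ by at least $\eta$. The claim follows from (6).

Every stage that is not stalled therefore satisfies $V^+\le(1-c\eta/(mK))V$.

*Step 5: all stages.* Let $\mathcal V=\sum_k4^{-k}V^k$. Suppose $k$ is the first stalled stage. Then $k\ge2$ and $\tilde s^{k-1}>\frac14$, so $V^{k-1}\ge K/20$. All stalled stages together contribute at most
$$\tfrac43\cdot130K\,4^{-k}\le900\cdot4^{-(k-1)}V^{k-1}.$$
The other stages thus carry at least $\mathcal V/901$, and by (9) no $V^k$ increases. So (1) holds globally with $\mu=c/(mK)$. By (4), the function $\mathcal V/0.995$ lies between $1$ and $1.01$ times $\|\omega-\omega^*\|^2$ when $\gamma$ is small.

**Query count.** Call the first stage that is not fully disclosed *current*. On a query $(i,\omega)$, the simulator acts as follows.

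1. If $\|w_m-E_j\|<\frac12$ for some $j$ in the current stage, it discloses the share in $u_{ij}$.
2. It answers assuming that $\|e_j\|\ge\frac12$ for every block, and $s\ge\frac12$ for every stage, that was not fully disclosed before the query.
3. It discloses the rest of any block with at least half of its shares disclosed. It then does the same for the current stage.

The assumptions in rule 2 hold at blind points. They imply that $\nu=0$ in all later stages. By Lemma 3(d), they determine the losses and the field from the disclosed shares. So Lemma 1 applies.

Until a stage is disclosed as a whole, $t$ queries disclose at most $2t$ of its shares. Each stage therefore takes at least $bK/4$ queries. With fewer than $SbK/4$ queries, a blind output has error at least $2^{-S-1}\sqrt K$, while $\|\omega_0-\omega^*\|<\sqrt K$. Choose
$$K=\lfloor c\kappa'\rfloor,\qquad b=\min\{n,\lfloor10^{-10}K\rfloor\},\qquad S=\lfloor\log_2(1/\epsilon)\rfloor-1 .$$
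This proves the theorem. ∎

### B.3 Proof of Theorem 3

The estimate $d$ is unbiased, and $\mathbb E\|d(\omega)-F(\omega)\|^2\le L^2Z$, where $Z=\|\omega-\omega^{\mathcal S}\|^2$. We first analyze one step from a point where (2) holds.

**(a)** Let $\Delta=\|\omega-\omega^*\|^2+\|\omega^{\mathcal S}-\omega^*\|^2$. Then $\mathbb E\|d(\omega)\|^2\le3L^2\Delta$. Since $6\eta^2L^2\le1$, we also have $\mathbb E\tilde\Delta\le3\Delta$ and $\mathbb E\|d(\tilde\omega)\|^2\le9L^2\Delta$. Smoothness of $V$ and the bound $\|\nabla V\|\le M\sqrt\Delta$ give
$$\mathbb EV^+\le V-\eta\langle\nabla V,F\rangle+(\sqrt3+\tfrac92)M\eta^2L^2\Delta\le(1-\tfrac78a)V+\tfrac18aV(\omega^{\mathcal S}),$$
where $a=\eta\mu\le1/n$. For $\Phi=V(\omega)+\frac{na}2V(\omega^{\mathcal S})$, the snapshot rule yields
$$\mathbb E\Phi^+=(1+\tfrac a2)\mathbb EV^++\tfrac{(n-1)a}2V(\omega^{\mathcal S})\le(1-\varrho)\Phi,\qquad\varrho=\tfrac38a .$$

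**(b)** Let $F=\nabla f$ and $\Psi=V+(f-f(\omega^*))/L$. Then $V/2\le\Psi\le3V/2$, and $\nabla\Psi$ is $2M$-Lipschitz. Hence
$$\mathbb E\Psi^+\le(1-\tfrac23\eta\mu)\Psi-\tfrac\eta L\|F\|^2+M\eta^2(\|F\|^2+L^2Z).$$
Young's inequality and $\eta^2L^2\le\frac1{4n}$ give
$$\mathbb EZ^+\le(1-\tfrac1n)\Big[(1+\tfrac1{2n}+\eta^2L^2)Z+(1+2n)\eta^2\|F\|^2\Big]\le(1-\tfrac1{4n})Z+2n\eta^2\|F\|^2 .$$
Let $\Phi=\Psi+8nM\eta^2L^2Z$. In the resulting bound on $\mathbb E\Phi^+$, the coefficient of $\|F\|^2$ is
$$-\tfrac\eta L\big(1-M\eta L-16Mn^2\eta^3L^3\big)\le0 .$$
So $\mathbb E\Phi^+\le(1-\varrho)\Phi$, with $\varrho=\min\{\frac23\eta\mu,\frac1{8n}\}$.

**Conclusion.** In both cases $\Phi\ge V/2$ and $\Phi_0\le\frac32V(\omega_0)$. Let $\tau$ be the first time at which $V>100V(\omega_0)$. The stopped process $\Phi_{t\wedge\tau}$ is a nonnegative supermartingale, so $\mathbb P(\tau<\infty)\le0.03$. Moreover,
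$$\mathbb E[\Phi_t\mathbf 1_{\tau\ge t}]\le(1-\varrho)^t\,\tfrac34M\|\omega_0-\omega^*\|^2 .$$
Take $t=\lceil C\varrho^{-1}\log(M/\epsilon)\rceil$. By Markov's inequality, the required accuracy holds with probability at least $0.9$. The expected cost is $O(n+t)$. Stopping at ten times this cost leaves a success probability of at least $0.8$. ∎

### B.4 Proof of Theorem 4

Here a single variable $p=\sigma w\in\mathbb R^K$ follows the pointer slowly, with $\sigma=b^{1/6}$. Assume $K\ge10^6\sigma^2$, and set $\omega_0=0$. Keep $e_j''$, $\lambda_j$ and $\alpha$ from §B.2, and put
$$g_j=\beta(\|w-E_j\|),\qquad q_{ij}=\beta\big(\tfrac{\|v_j\|}{16\sigma}\big)\big(\tfrac12\|v_j\|^2-\langle u_{ij},v_j\rangle\big).$$
For a small absolute constant $\gamma$, define
$$f_i=\sum_j\Big[\tfrac12\|e_j''\|^2+\Lambda(\|e_j\|)+\tfrac{\gamma^2}{\sigma^2}g_jq_{ij}\Big]+K\Lambda(s)+\tfrac12\|p-\Pi_{2\sigma}p\|^2+\gamma\zeta(w-z(v)).$$

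For $k\le2$, the derivatives of order $k$ of $q_{ij}$ and $g_j$ are $O(\sigma^{4-k})$ and $O(\sigma^{-k})$ respectively. At most one gate is nonzero. Hence $\nabla f_i$ is $L_0$-Lipschitz for an absolute constant $L_0$. It vanishes at $\omega^*=(u,0)$.

The average $q_j$ of the $q_{ij}$ satisfies $|q_j|\le C\sigma^2$. If $\|v_j\|\le4\sigma$, then $\nabla q_j=e_j$. Otherwise $|\langle e_j,\nabla q_j\rangle|\le C\|e_j''\|^2$.

**Two drift bounds.** Set
$$D_0=\sum_j\big(\|e_j''\|^2+\lambda_j\|e_j\|^2\big),\qquad D_1=\frac{\gamma^2}{\sigma^2}\sum_{j:\|v_j\|\le4\sigma}g_j\|e_j\|^2 .$$
We have $k(v)\le1024D_0$. By Lemma 3(c), for small $\gamma$,
$$\langle e,F_v\rangle\ge D_0/2+D_1 .$$

Next, we claim that $\|p\|>\alpha\|e\|$ implies $\langle p,F_p\rangle\ge c\|w\|^2$. If $\|w\|\ge3$, the gates vanish, the $\zeta$ term contributes nonnegatively, and the projection term contributes at least $\|p\|^2/3$. If $\|w\|<3$, then $\|e\|\le60\sigma\le\sqrt K/16$, so $z=0$. The $\zeta$ term then contributes at least $\gamma\|w\|^2/4$. The gates contribute $O(\gamma^2)$, and only when $\|w\|\ge\frac12$. This proves the claim.

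**Stability.** Let $f$ be the average of the $f_i$, and set
$$V=2\|e\|^2+2U(p,\alpha e)+(f-f(\omega^*))/L_0 .$$
Then $V\ge\|\omega-\omega^*\|^2$ and $\nabla V$ is $C$-Lipschitz. Lemma 2 and the drift bounds give
$$\langle\nabla V,F\rangle\ge c\,\big(D_0+D_1+\|w\|^2\mathbf 1_{\|p\|\ge\|e\|}+\|F\|^2\big).\tag{10}$$

We show that the right side is at least $c\|\omega-\omega^*\|^2/(\sigma^2K)$. This is immediate if $\|p\|\ge\|e\|$. If $\|p\|<\|e\|$ and $s\notin[\frac14,8]$, it follows from $D_0\ge c\|e\|^2$.

In the remaining case $\|\omega-\omega^*\|^2\le128K$, and we may assume $D_0<1/1024$. Then $v$ is settled, every $\|v_j\|\le3$, and $z=E_j$ with $\|e_j\|>\frac18$. If $\|w-z\|\le\frac14$, then $D_1\ge\gamma^2/(64\sigma^2)$. Otherwise the component of $F_p$ along $w-z$ is at least $(\gamma/5-C\gamma^2)/\sigma$, so $\|F\|^2\ge c/\sigma^2$. This proves the bound.

For $\eta\le1/(2L_0)$, we have $\|F\|\le2\|\tilde F\|$ and $\|\tilde\omega-\omega^*\|\ge\frac12\|\omega-\omega^*\|$. Smoothness gives
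$$V^+\le V-\eta\langle\nabla V(\tilde\omega),\tilde F\rangle+C\eta^2\|\tilde F\|^2 .$$
For $\eta\le c$, half of (10) at $\tilde\omega$ absorbs the last term. So (1) holds globally with $\mu=c/(\sigma^2K)$.

**Query count.** Use the simulator of §B.2 with one stage and $w$ in place of $w_m$. With fewer than $bK/4$ queries, a blind output has $\|e\|\ge\frac12\sqrt K=\frac12\|\omega_0-\omega^*\|$. Take
$$b=\min\{n,\lfloor c'\kappa^{3/2}\rfloor\},\qquad K=\lfloor c\kappa/\sigma^2\rfloor,$$
with the absolute constant $c'$ small enough that $K\ge10^6\sigma^2$. Then $bK\ge c\,b^{2/3}\kappa\ge c\,\kappa\min\{\kappa,n^{2/3}\}$, and Lemma 1 concludes the proof. ∎
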